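# Exact stability in cohesive stochastic convex games: polylogarithmic sample complexity and a square-root barrier for value-oracle algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-agent coalitional games whose values depend on a random parameter with unknown distribution. We ask how many samples are needed to find an allocation that lies exactly in the expected value core. We assume that every realization is a convex game with marginal contributions in $[0,1]$ and that the grand coalition has a deterministic value. The answer depends on the cohesion $\gamma>0$, the smallest normalized expected loss from splitting the grand coalition. We show that $O(\gamma^{-2}\ln^6N\,\ln(N/\beta))$ samples suffice to find and certify a stable allocation with confidence $1-\beta$, whatever the dimension of the uncertainty. This is optimal up to the factor $\ln^6N$, but the procedure examines all coalitions. For polynomial-time algorithms that access rational coalitional values through an oracle, we prove that the sample complexity at fixed confidence and fixed cohesion $\gamma\le0.4$ is $\sqrt N$, up to logarithmic factors. Finally, we show that $\Omega(N)$ samples are needed in the worst case to estimate the expected game, or to find a stable allocation without convexity.

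## I. Introduction

In a coalitional game, selfish agents must divide a joint gain so that no group prefers to leave. The allocations with this property form the *core*. When the coalitional values are uncertain and the agents are risk neutral, the relevant set is the *expected value core*. It is described by $2^N-2$ inequalities, each involving an expectation under a distribution that is usually known only through data.

The work in [1] replaces each expectation by its worst case over a Wasserstein ball, and shows that the resulting distributionally robust (DR) core lies in the expected value core with high confidence. That guarantee deteriorates with the dimension of the uncertainty and with the number of coalitions, and non-emptiness of the DR core is assumed. Private samples are studied in [2], for the different goal of stability under most realizations. For games that are $\varsigma$-strictly convex in expectation, [3] finds a stable allocation from $\tilde O(N^{15}/\varsigma^4)$ noisy observations of single coalitions, a weaker form of feedback than ours. With the full feedback of [1], the best general guarantee we know comes from Hoeffding's inequality and a union bound over coalitions. It gives $O(N)$ samples at a fixed stability margin per agent.

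Linear growth is indeed unavoidable if all coalitional values are to be estimated, even in convex games. We show that stability needs exponentially fewer samples. For convex realizations with bounded marginal contributions and a deterministic grand coalition, at fixed confidence and fixed small cohesion, the worst-case picture is as follows.

| Task | Samples |
|---|---|
| Find and certify a stable allocation | $\Omega(\ln N)$ and $O(\ln^7N)$ |
| Find one in polynomial time with a value oracle | $\tilde\Theta(\sqrt N)$ |
| Estimate all expected values to constant accuracy per agent | $\Theta(N)$ |

The first result rests on certifying the surplus of all coalitions by the cuts of one weighted graph, so that matrix concentration replaces the union bound (Section III). For polynomial time, we construct allocations that are robust to the sampling error itself, and we prove a nearly matching oracle lower bound (Section IV). Explicit examples give the remaining lower bounds and show that convexity cannot be dropped (Section V).

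Several ideas are borrowed. Certifying expansion by embedded graphs and matrix online learning comes from [4], [5], and was extended to polymatroidal cut functions in [6]. For general submodular functions, approximating all values by one graph loses a factor $\Omega(N)$ [7], so we only ask a graph to be good in one direction at a time. Lemma 1 adapts Razborov's argument on submodular complexity measures [8], with a monotone shift suggested by slice functions [9] and the random-set bound of [10]. Lemma 2 uses exponential scaling as in [11]. Theorem 3 builds on the hidden-set construction of [12].

## II. Stochastic convex games

### A. Expected value core and cohesion

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. We write $S\subset\mathcal N$ for a non-empty proper coalition and $x(S)=\sum_{i\in S}x_i$. We also set
$$m(S)=\min\{|S|,|S^c|\},\qquad \mu(S)=\frac{|S||S^c|}{N},\qquad \ell=\ln(2N).$$
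Note that $\mu\le m\le2\mu$. The letters $C,c$ denote positive absolute constants that may change between occurrences. An unlabelled norm is Euclidean for vectors and spectral for matrices.

Coalition $S$ has a measurable value $u_S(\xi)$, where $\xi$ follows an unknown distribution $\mathbb P$ on an arbitrary space.

**Assumption 1** *(Bounded contributions).* The value $u_{\mathcal N}$ is deterministic, $u_\emptyset=0$, and $0\le u_{S\cup\{i\}}(\xi)-u_S(\xi)\le1$ for all $S\subseteq\mathcal N$, $i$ and $\xi$. □

**Assumption 2** *(Convexity).* For every $\xi$ and all $S,T\subseteq\mathcal N$, we have $u_{S\cup T}(\xi)+u_{S\cap T}(\xi)\ge u_S(\xi)+u_T(\xi)$. □

Bankruptcy games with a fixed estate and random claims in $[0,1]$ are one example.

**Definition 1** *(Expected value core [1]).* The core of a game $u$ is
$$\mathcal C(u)=\{x:\ x(\mathcal N)=u_{\mathcal N},\ x(S)\ge u_S\ \ \forall S\subset\mathcal N\}.$$
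With $v_S=\mathbb E[u_S(\xi)]$, the expected value core is $\mathcal C_E=\mathcal C(v)$. Its elements are called *stable*. □

Under Assumption 1, all these cores lie in $[0,1]^N$. The core of a convex game contains the vector of marginal contributions along any ordering of the agents [13]. In particular, $v_S=\min_{x\in\mathcal C_E}x(S)$.

**Definition 2** *(Cohesion).* The cohesion of the game is
$$\gamma=\min_{S\subset\mathcal N}\frac{u_{\mathcal N}-v_S-v_{S^c}}{\mu(S)}.\qquad\square$$

The numerator is the range of $x(S)$ over $\mathcal C_E$. Hence $\gamma>0$ exactly when $\mathcal C_E$ has dimension $N-1$. Strict convexity is not required.

**Remark 1.** If $u_{\mathcal N}$ is random, our results apply to the game $\frac12\big[u_S+|S|(1-u_{\mathcal N}/N)\big]$. A stable allocation $x$ of that game gives payoffs $2x_i-1+u_{\mathcal N}(\xi)/N$, which are efficient in every realization and stable in the mean. □

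### B. Graph certificates

A graph $G$ is a collection of weights $G_{ij}=G_{ji}\ge0$ on pairs of agents. Let $L_G$ be its Laplacian and $\delta_G(S)=\mathbf 1_S^\top L_G\mathbf 1_S$ its cut function.

**Definition 3** *(Certificate).* A pair $(x,G)$ is a certificate for $\xi$ if $x(\mathcal N)=u_{\mathcal N}$ and
$$x(S)\ge u_S(\xi)+\delta_G(S)\qquad\forall S\subset\mathcal N.\tag{1}$$
We denote the set of certificates by $\mathcal Z(\xi)$. □

This is a non-empty polytope. Adding (1) for $\{i\}$ and its complement shows that every weighted degree is at most $1/2$. Hence $0\preceq L_G\preceq I$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$, so that $\|\Pi\mathbf 1_S\|^2=\mu(S)$. With $\langle\cdot,\cdot\rangle$ the trace inner product, define
$$\mathcal X=\operatorname{conv}\Big\{\frac{\Pi\mathbf 1_S\mathbf 1_S^\top\Pi}{\mu(S)}:S\subset\mathcal N\Big\},\qquad 
\gamma_*=\min_{X\in\mathcal X}\ \mathbb E\max_{(x,G)\in\mathcal Z(\xi)}\langle X,L_G\rangle .$$
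The elements of $\mathcal X$ are density matrices, that is, positive semidefinite with trace one. Moreover, $\min_{X\in\mathcal X}\langle X,L_G\rangle=\min_S\delta_G(S)/\mu(S)$.

## III. Stability from polylogarithmically many samples

### A. Background

We use the following known results.

**(F1)** *Embedding into the line* [14]. For every pseudometric $d$ on $\mathcal N$ there is $w\in\mathbb R^N$ with $|w_i-w_j|\le d(i,j)$ and $\sum_{i<j}|w_i-w_j|\ge(c/\ell)\sum_{i<j}d(i,j)$.

**(F2)** *Entropic regret* [15, Thm. 2.11]. Let $\mathcal Y$ be a compact convex set of $d\times d$ density matrices, and let $A_1,\dots,A_n$ be symmetric with $\|A_k\|\le1$. If
$$Y_k=\arg\min_{Y\in\mathcal Y}\ \sqrt{\tfrac{\ln d}{n}}\,\Big\langle Y,\sum_{j<k}A_j\Big\rangle+\operatorname{tr}(Y\ln Y),$$
then $\sum_k\langle Y_k,A_k\rangle\le\min_{Y\in\mathcal Y}\langle Y,\sum_kA_k\rangle+2\sqrt{n\ln d}$. The regularizer is 1-strongly convex in trace norm by the quantum Pinsker inequality.

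**(F3)** *Matrix Azuma* [16]. Symmetric $d\times d$ martingale differences with $\|D_k\|\le1$ satisfy $\Pr\{\lambda_{\max}(\sum_{k\le n}D_k)\ge t\}\le de^{-t^2/(8n)}$.

**(F4)** *Matrix Chernoff* [17, Thm. 5.1.1]. A sum $Y$ of independent positive semidefinite $d\times d$ matrices of norm at most $a$ satisfies $\mathbb E\|Y\|\le2\|\mathbb EY\|+a\ln d$ and
$$\Pr\{\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(\mathbb EY)\}\le de^{-\lambda_{\min}(\mathbb EY)/(8a)}.$$

### B. Existence of good certificates

In the next two lemmas, $g$ is a submodular set function with $g(\emptyset)=g(\mathcal N)=0$, and $y\in\mathbb R^N$ satisfies
$$|y(S)|\le g(S)\qquad\forall S\subseteq\mathcal N .\tag{2}$$
We do not assume that $g$ is symmetric. Its Lovász extension $\hat g(w)=\int_{\mathbb R}g(\{i:w_i>t\})\,dt$ is non-negative, positively homogeneous, invariant under adding constants, and subadditive [18]. Integrating over level sets gives
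$$\hat g(a\vee b)+\hat g(a\wedge b)\le\hat g(a)+\hat g(b),\qquad |y^\top w|\le\hat g(w).\tag{3}$$
The *atoms* of a family of sets are the classes of agents that no set in the family separates.

**Lemma 1.** If $A$ is a union of atoms of $Z_1,\dots,Z_k$, then $|y(A)|\le5\sum_jg(Z_j)$.

*Proof:* Put $W_j=\sum_{i\le j}\mathbf 1_{Z_i}$. Let $f_j=\mathbb E\,\hat g(\mathbf 1_R+W_j)$, where $R$ is a uniformly random union of atoms of $Z_1,\dots,Z_j$. Then $f_0=0$.

Take independent uniform unions $R,R'$ of atoms of $Z_1,\dots,Z_{j-1}$, and set
$$a=\mathbf 1_R+W_{j-1},\qquad b=\mathbf 1_{R'}+W_{j-1}+2\cdot\mathbf 1_{Z_j}-\mathbf 1 .$$
We have $b\ge a$ on $Z_j$ and $b\le a$ outside $Z_j$. Therefore
$$a\vee b=\mathbf 1_{(R'\cap Z_j)\cup(R\setminus Z_j)}+W_j,\qquad a\wedge b=\mathbf 1_{(R\cap Z_j)\cup(R'\setminus Z_j)}+W_j-\mathbf 1 .$$
Each of the two sets displayed is a uniform union of atoms of $Z_1,\dots,Z_j$. By (3) and subadditivity, $2f_j\le2f_{j-1}+2g(Z_j)$. Thus $f_k\le\sum_jg(Z_j)$.

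The function $F(T)=\hat g(\mathbf 1_T+W_k)$ is non-negative and submodular. Let $R$ be a uniform union of atoms of all $k$ sets. The sets $R$ and $R\triangle A^c$ are both uniform and intersect in $R\cap A$, so $\mathbb EF(R\cap A)\le2f_k$. The sets $R\cap A$ and $R^c\cap A$ have the same law and have union $A$, so $F(A)\le4f_k$. By (3),
$$|y(A)|\le|y^\top(\mathbf 1_A+W_k)|+|y^\top W_k|\le F(A)+\sum_jg(Z_j)\le5\sum_jg(Z_j).\qquad\blacksquare$$

**Lemma 2.** For every $w\in\mathbb R^N$ there is a graph $G$ with $\delta_G\le g$ and $\sum_{i<j}G_{ij}|w_i-w_j|\ge c\,y^\top w/\ell^2$.

*Proof:* Let $\Lambda$ be the maximum of $\sum_{i<j}G_{ij}|w_i-w_j|$ subject to $\delta_G\le g$. By linear programming duality there are $\lambda_Z\ge0$ such that
$$\sum_Z\lambda_Zg(Z)=\Lambda,\qquad \sum_{Z\text{ separates }i,j}\lambda_Z\ge|w_i-w_j|\quad\forall i<j .$$
Choose a basic solution. It is supported on at most $N^2/2$ sets, and we consider only these.

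Let $\tau=\ln(4N^2)=2\ell$, and put $a_Z=\tau\lambda_Z/e_Z$ with independent standard exponential variables $e_Z$. For each pair with $w_i\ne w_j$, the inequality
$$|w_i-w_j|\le\max\{a_Z:Z\text{ separates }i,j\}\tag{4}$$
fails with probability at most $e^{-\tau}$. So it fails for some such pair with probability at most $1/8$. The probability that some $e_Z<e^{-\tau}$ is also at most $1/8$. Since $\mathbb E[e_Z^{-1};\,e_Z\ge e^{-\tau}]\le\tau+1$, Markov's inequality yields an outcome satisfying (4) and
$$\sum_Za_Zg(Z)\le2\tau(\tau+1)\Lambda .$$

For $t\in\mathbb Z$, obtain $w^t$ by replacing $w$ with its minimum on each atom of $\{Z:a_Z>2^t\}$. By (4), $0\le w^{t-1}-w^t\le2^t$, and this difference is constant on the atoms of $\{Z:a_Z>2^{t-1}\}$. Moreover, $w^t$ is constant for large $t$ and equals $w$ for sufficiently negative $t$. We apply Lemma 1 to the level sets of each difference and use $y(\mathcal N)=0$ to get
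$$y^\top w\le5\sum_t2^t\sum_{Z:\,a_Z>2^{t-1}}g(Z)\le20\sum_Za_Zg(Z)\le40\tau(\tau+1)\Lambda .\qquad\blacksquare$$

**Lemma 3.** Under Assumptions 1 and 2, $\gamma_*\ge c\gamma/\ell^3$.

*Proof:* Let $X\in\mathcal X$ have convex weights $p_S$. Define the pseudometric $d(i,j)=\sum_{S\text{ separates }i,j}p_S/\mu(S)$. Then $\langle X,L_G\rangle=\sum_{i<j}G_{ij}d(i,j)$ and $\sum_{i<j}d(i,j)=N$. Take $w$ from (F1), and let $S_t=\{i:w_i>t\}$.

For a given $\xi$, let $x^-$ be the marginal vector of an ordering by decreasing $w$, and $x^+$ that of the reverse ordering. Set $x=(x^++x^-)/2$ and $y=(x^+-x^-)/2$. The function $g(S)=x(S)-u_S(\xi)$ is submodular, and (2) holds because $x\pm y\in\mathcal C(u(\xi))$. Lemma 2 gives $(x,G)\in\mathcal Z(\xi)$ with $\langle X,L_G\rangle\ge c\,y^\top w/\ell^2$.

By construction, $2y(S_t)=u_{\mathcal N}-u_{S_t}(\xi)-u_{S_t^c}(\xi)$. Since $w$ does not depend on $\xi$,
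$$\mathbb E[y^\top w]\ge\frac\gamma2\int\mu(S_t)\,dt=\frac{\gamma}{2N}\sum_{i<j}|w_i-w_j|\ge\frac{c\gamma}{\ell}.\qquad\blacksquare$$

### C. Finite-sample guarantees

Given i.i.d. samples $\xi^{(1)},\dots,\xi^{(K)}$, perform the following steps for $k=1,\dots,K$.

1. Choose $X_k$ by the rule in (F2), with $\mathcal Y=\mathcal X$, $n=K$ and $A_j=L_{G_j}$.
2. Choose $(x_k,G_k)\in\mathcal Z(\xi^{(k)})$ maximizing $\langle X_k,L_G\rangle$, breaking ties lexicographically.

Let $(\hat x,\hat G)$ be the average of the pairs $(x_k,G_k)$. For $\beta\in(0,1)$, put
$$r=\sqrt{\frac{\ln(6N/\beta)}{K}},\qquad \hat u_S=\hat x(S)-\delta_{\hat G}(S)+5r\mu(S).$$
The set $\mathcal C(\hat u)$ takes the place of the DR core. Its elements are stable under every distribution in the ambiguity set $\{\mathbb Q:\mathbb E_{\mathbb Q}[u_S]\le\hat u_S\ \forall S\}$.

**Theorem 1.** Let Assumptions 1 and 2 hold. With probability at least $1-\beta$, for all $S\subset\mathcal N$,
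$$v_S\le\hat u_S\qquad\text{and}\qquad\hat x(S)-\hat u_S\ge(\gamma_*-8r)\,\mu(S).\tag{5}$$
On this event $\mathcal C(\hat u)\subseteq\mathcal C_E$. If moreover $\gamma>0$ and
$$K\ge C\,\frac{\ln^6(2N)\,\ln(6N/\beta)}{\gamma^2},$$
then on the same event $\hat x\in\mathcal C(\hat u)$, and $\hat x(S)-v_S\ge c\gamma\mu(S)/\ell^3$ for all $S\subset\mathcal N$.

*Proof:* Let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ samples, and put $(\bar x,\bar G)=\frac1K\sum_k\mathbb E_{k-1}(x_k,G_k)$. Taking conditional expectations in (1) and averaging gives
$$v_S\le\bar x(S)-\delta_{\bar G}(S).\tag{6}$$
We combine three estimates.

First, $x_k\in[0,1]^N$. The Azuma–Hoeffding inequality gives $\|\hat x-\bar x\|_\infty\le r/\sqrt2$, except with probability $\beta/3$. The entries of $\hat x-\bar x$ sum to zero, so
$$|\hat x(S)-\bar x(S)|\le m(S)\,r/\sqrt2\le\sqrt2\,r\mu(S).$$

Second, (F3) gives $L_{\hat G}-L_{\bar G}\preceq\sqrt8\,rI$, except with probability $\beta/6$. Evaluating at $\Pi\mathbf 1_S$ yields $\delta_{\hat G}(S)-\delta_{\bar G}(S)\le\sqrt8\,r\mu(S)$ for all $S$ at once. Since $\sqrt2+\sqrt8<5$, (6) implies the first inequality in (5).

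Third, $\langle X_k,L_{G_k}\rangle$ lies in $[0,1]$ and has conditional mean at least $\gamma_*$. Its average over $k$ is therefore at least $\gamma_*-r$, except with probability $\beta/6$. By (F2),
$$\min_S\frac{\delta_{\hat G}(S)}{\mu(S)}\ge\gamma_*-r-2\sqrt{\frac{\ln N}{K}}\ge\gamma_*-3r,$$
which is the second inequality in (5).

Finally, by Lemma 3, the stated sample size ensures $r\le\gamma_*/16$. ∎

**Remark 2.** The procedure does not use $\gamma$. The agents may accept $\hat x$ whenever $\delta_{\hat G}\ge5r\mu$, and under any distribution they accept an unstable allocation with probability at most $\beta$. This test has explicit constants. The factor $\ln^6(2N)$ enters only the worst-case bound on when it succeeds. □

**Remark 3** *(Agent-level samples).* Each sample is used once, and only the running sums of $x_k$ and $G_k$ are retained. The samples can thus stay with different agents, who pass on $O(N^2)$ numbers. Only the total number of samples matters. □

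## IV. Computational tractability

The programs above involve all coalitions, as does the program in [1]. We now determine the statistical price of polynomial running time.

**Assumption 3** *(Value oracle).* All values $u_S(\xi)$ are rationals of at most $\nu$ bits. An algorithm accesses the samples only through queries $(k,S)\mapsto u_S(\xi^{(k)})$. □

### A. Finding stable allocations in polynomial time

In this subsection Assumptions 1–3 hold, and a bound $\gamma\ge\gamma_0>0$ is known. The first lemma shows that small perturbations of a suitable stable allocation can be distributed linearly over the realizations.

**Lemma 4.** For $b=\lceil C\ell^7/\gamma_0^2\rceil$ there are vectors $x^*(\xi)$ and $N\times N$ matrices $B^*(\xi)$ such that:

- (a) $\mathbf 1^\top B^*(\xi)=0$, and all absolute row and column sums of $B^*(\xi)$ are at most $b$;
- (b) $\mathbb EB^*(\xi)=\Pi$;
- (c) $x^*(\xi)\pm B^*(\xi)y\in\mathcal C(u(\xi))$ whenever $\|y\|_\infty\le1/(2b)$.

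*Proof:* There are finitely many possible games. By the minimax theorem, we can select $(x^*(\xi),G^*(\xi))\in\mathcal Z(\xi)$ so that the mean graph has all cuts at least $\gamma_*\mu(S)\ge\gamma_*m(S)/2$. Let $\bar L$ be its Laplacian.

Cheeger's inequality [19] states that $\lambda_2\ge h^2/(2\Delta)$ for a graph with weighted degrees at most $\Delta$ and cuts at least $h\,m(S)$. Hence $\lambda_2=\lambda_2(\bar L)\ge\gamma_*^2/4$.

The matrix $I-\bar L$ is symmetric, stochastic and positive semidefinite. In the expansion $\bar L^+=\sum_{t\ge0}(I-\bar L)^t\Pi$ of the pseudoinverse, the $t$-th term thus has absolute row sums at most $\min\{2,\sqrt N(1-\lambda_2)^t\}$. So the absolute row sums of $\bar L^+$ are at most $C\ell/\lambda_2\le b$, by Lemma 3.

Set $B^*(\xi)=L_{G^*(\xi)}\bar L^+$. Both factors are symmetric and the first has absolute row sums at most one, which gives (a). Property (b) is immediate. For (c), the vector $f=\bar L^+y$ satisfies $|f_i-f_j|\le1$, so $|(L_{G^*}f)(S)|\le\delta_{G^*}(S)$. Now use (1). ∎

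A *policy* is a map $\phi$ with $\phi(\xi)\in\mathcal C(u(\xi))$ for all $\xi$. Its mean $\bar\phi$ lies in $\mathcal C_E$. We measure its tolerance to an error $z$ by
$$\|z\|_\phi=\inf\{t>0:\ \bar\phi\pm z/t\in\mathcal C_E\},$$
which is a norm on the subspace where it is finite.

Call a rational matrix $Q$ with $N$ rows and at most $2N$ columns *admissible* if $I\preceq QQ^\top\preceq2\sqrt N\,I$ and its absolute row sums are at most $2$. Below, $\zeta$ denotes a standard Gaussian vector. We use that the expected norm of a centered Gaussian vector is monotone in its covariance, by Jensen's inequality.

**Lemma 5.** Fix an admissible $Q$. From $\lceil C\sqrt N\,b^2\ell\rceil$ samples one can construct a policy $\phi$ such that, with probability at least $1-1/(100N)$,
$$\mathbb E_\zeta\|\Pi Q\zeta\|_\phi\le Cb\sqrt\ell .\tag{7}$$
Constructing and evaluating $\phi$ take time polynomial in $N$, $b$, $\nu$ and the encoding length of $Q$.

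*Proof:* Draw $\lceil CN^3\rceil$ independent uniform sign vectors, called test vectors. Let $\mathcal B(\xi)$ be the polytope of pairs $(x,B)$ such that $B$ satisfies (a) and
$$x\pm\frac{BQ\sigma}{4b}\in\mathcal C(u(\xi))\quad\text{for every test vector }\sigma.\tag{8}$$
It contains $(x^*(\xi),B^*(\xi))$, since $\|Q\sigma\|_\infty\le2$. Separation for (8) is submodular minimization. Hence rational linear objectives can be maximized over $\mathcal B(\xi)$ exactly, in deterministic polynomial time [20].

*Learning the matrix.* Let $n$ be the number of samples, and put
$$A(B)=\frac1{2b}\begin{pmatrix}0&B-\Pi\\ (B-\Pi)^\top&0\end{pmatrix}.$$
By (a), $\|A(B)\|\le1$. Run (F2) over all $2N\times2N$ density matrices, so that $Y_k$ is a normalized matrix exponential. Round $Y_k$ to a rational matrix $\tilde Y_k$ within $1/n$ in trace norm. Let $(x_k,B_k)$ maximize $\langle\tilde Y_k,A(B)\rangle$ over $\mathcal B(\xi^{(k)})$, and set $A_k=A(B_k)$.

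By (b), $\mathbb E_{k-1}\langle Y_k,A_k\rangle\ge-1/n$. The spectrum of $\sum_kA_k$ is symmetric about zero, so (F2) gives
$$\Big\|\sum_kA_k\Big\|\le2\sqrt{n\ell}-\sum_k\langle Y_k,A_k\rangle .$$
Azuma's inequality and (F3) now give $\|\sum_k\mathbb E_{k-1}A_k\|\le C\sqrt{n\ell}$, except with probability $1/(200N)$.

Define $(\phi(\xi),B(\xi))$ as the average over $k$ of the maximizers for $\tilde Y_k$ in $\mathcal B(\xi)$. Its mean $(\bar\phi,\bar B)$ satisfies $\bar B=\frac1n\sum_k\mathbb E_{k-1}B_k$. Thus $\|\bar B-\Pi\|\le Cb\sqrt{\ell/n}\le1/(2\|Q\|)$. For $w\perp\mathbf 1$, it follows that
$$\|Q^\top\bar B^\top w\|\ge\|Q^\top w\|-\tfrac12\|w\|\ge\tfrac12\|Q^\top w\|.$$
Since $\bar B^\top\mathbf 1=0$, we obtain
$$\Pi QQ^\top\Pi\preceq4\,\bar BQQ^\top\bar B^\top.\tag{9}$$

*Generalizing from the test vectors.* Consider the fixed family of sets $\{\sigma:x\pm BQ\sigma/(4b)\in\mathcal C_E\}$, indexed by $(x,B)\in\mathbb R^{N+N^2}$. Membership of $t$ given points is determined by the signs of at most $2^{N+1}t$ affine functions of $(x,B)$. There are thus at most $(C2^Nt)^{2N^2}$ patterns, and the VC dimension is $O(N^3)$.

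By the $\varepsilon$-net theorem [21], except with probability $1/(200N)$, every set of the family that contains all test vectors has uniform measure at least $7/8$. Taking expectations in (8) shows that the set indexed by $(\bar\phi,\bar B)$ contains all test vectors. Therefore $V=\bar BQ\sigma$, with a fresh sign vector $\sigma$, satisfies $\Pr\{\|V\|_\phi>4b\}\le1/8$.

A set of measure above $1/2$ contains an edge of the cube in each direction, so every column of $\bar BQ$ has finite norm. Kahane's inequality for Rademacher sums [22] states that $\Pr\{\|V\|_\phi>2t\}\le4\Pr\{\|V\|_\phi>t\}^2$. Iterating it gives $\mathbb E\|V\|_\phi\le Cb$. By the contraction principle,
$$\mathbb E\|\bar BQ\zeta\|_\phi\le\mathbb E\|\zeta\|_\infty\,\mathbb E\|V\|_\phi\le Cb\sqrt\ell .$$
Together with (9), this proves (7). ∎

**Lemma 6.** Let $Q$ be admissible and let $\phi$ satisfy (7). Let $\psi(\xi)\in[0,1]^N$ have a constant coordinate sum, and suppose that
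$$\mathbb E[\psi\psi^\top]\preceq C\sqrt N\,\ell\,QQ^\top.\tag{10}$$
Let $z$ be the error of the empirical mean of $\psi$ over $n\ge\sqrt N$ fresh samples. Then $\mathbb E\|z\|_\phi\le Cb\ell\,(\sqrt N/n)^{1/2}$.

*Proof:* Write $\psi_k=\psi(\xi^{(k)})$. Since $z=\Pi z$, Gaussian symmetrization gives $\mathbb E\|z\|_\phi\le\frac Cn\mathbb E\|\sum_k\zeta_k\Pi\psi_k\|_\phi$. Put $H=QQ^\top$ and $\Lambda=\|\sum_kH^{-1/2}\psi_k\psi_k^\top H^{-1/2}\|$. Given the samples, the Gaussian sum has covariance at most $\Lambda\,\Pi H\Pi$. By (7), $\mathbb E\|z\|_\phi\le Cb\sqrt{\ell\,\mathbb E\Lambda}/n$.

Each summand in $\Lambda$ has norm at most $N$. So (F4) and (10) give $\mathbb E\Lambda\le Cn\sqrt N\ell+N\ell\le Cn\sqrt N\ell$. ∎

The sampling error depends on the policy, while the policy must be chosen to tolerate that error. We resolve this with a sequence of policies, each absorbing the error of its predecessor.

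**Theorem 2.** Let Assumptions 1–3 hold, and let $0<\gamma_0\le\gamma$ be given. There is a randomized algorithm that uses
$$K\le C\sqrt N\,\ln^{18}(2N)/\gamma_0^4$$
samples, runs in time polynomial in $N$, $\nu$ and $1/\gamma_0$, and returns a point of $\mathcal C_E$ with probability at least $0.9$.

*Proof:* Let $J=\lceil\log_2N\rceil+1\le N$, $s=\lceil\sqrt N\rceil$ and $Q_1=I$. For $j=1,\dots,J$, construct $\phi_j$ from $Q_j$ by Lemma 5. Evaluate $\phi_j$ on $s$ fresh samples, obtaining $p_1,\dots,p_s$. Round their entries down to multiples of $1/N$, obtaining $\tilde p_1,\dots,\tilde p_s$, and set
$$Q_{j+1}=[\,I,\ \tilde p_1/s,\ \dots,\ \tilde p_s/s\,].$$
This matrix is admissible, and the rounding keeps its encoding length polynomial in $N$.

We claim that (10) holds for $\psi=\phi_j$ and $Q=Q_{j+1}$, except with probability $1/(100N)$. Let $M=\mathbb E[\phi_j\phi_j^\top]$ and $a=C\sqrt N\ell\ge s$. If $a\ge N$, the claim follows from $M\preceq NI$. Otherwise, the matrices
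$$(M+aI)^{-1/2}(p_kp_k^\top+aI)(M+aI)^{-1/2}$$
have mean $I$ and norm at most $2N/a$. By (F4), except with probability $Ne^{-sa/(16N)}\le1/(100N)$,
$$M\preceq\frac2s\sum_kp_kp_k^\top+2aI\preceq4a\,Q_{j+1}Q_{j+1}^\top .$$
The last step uses $p_kp_k^\top\preceq2\tilde p_k\tilde p_k^\top+2I$. This proves the claim. In addition, (10) always holds for $\psi=2^{1-J}\phi_J$ and $Q=Q_1$.

Now draw $n=\lceil C\sqrt N\,b^2\ell^4\rceil$ fresh samples, and let $\bar\phi_j+z_j$ be the empirical mean of $\phi_j$. By Lemma 6, each of the $J$ quantities
$$\|2z_j\|_{\phi_{j+1}}\quad(j<J),\qquad\|2^{1-J}z_J\|_{\phi_1}$$
has expectation at most $1/(100J)$. Hence all are at most one, except with probability $0.01$.

Return $\hat x=\sum_j\alpha_j(\bar\phi_j+z_j)$, where $\alpha_j=2^{-j}/(1-2^{-J})$. Regrouping gives
$$\hat x=\alpha_1\big(\bar\phi_1+2^{1-J}z_J\big)+\sum_{j<J}\alpha_{j+1}\big(\bar\phi_{j+1}+2z_j\big),$$
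which is a convex combination of points of $\mathcal C_E$. The total failure probability is at most $0.03$, and the total number of samples is $O(\sqrt N\,b^2\ell^4)$. ∎

### B. The square-root barrier

From now on $N$ is even. We describe games in the form
$$u_S=\tfrac12\big(|S|-g(S)\big),\qquad g(\emptyset)=g(\mathcal N)=0.\tag{11}$$
Assumption 1 holds if adding an agent changes $g$ by at most one. Assumption 2 holds if $g$ is submodular. For $|R|=N/2$, define the additive function
$$\chi_R(S)=|S\cap R|-|S\setminus R|=N/2-|S\triangle R|.$$

**Theorem 3.** Suppose that an algorithm uses $K$ samples and at most $q$ oracle queries. Suppose also that it returns a stable allocation with probability at least $2/3$ in every game with $\gamma\ge0.4$ that satisfies Assumptions 1–3 with $\nu=O(\ln(NK))$. Then
$$K\ge\frac1{40}\sqrt{\frac{N}{\ln(2q+2)}} .$$

*Proof:* Let $p=1/(10K)$, let $R$ be a uniformly random set of size $N/2$, and put
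$$g_R(S)=\min\{m(S),\ pN/4+|S\triangle R|\}.$$
This function has the form $\min_T(c_T+|S\triangle T|)$, with $T$ ranging over the chain $\{\emptyset,R,\mathcal N\}$. It is submodular, because $|S\triangle T|$ is submodular in the pair $(S,T)$ and every function on a chain is modular.

Let $g=g_R$ with probability $1-p$, and $g=-\chi_R$ otherwise. One of $S,S^c$ is at distance at least $N/2$ from $R$, so $g_R(S)+g_R(S^c)\ge m(S)$. Hence $\gamma\ge(1-p)/2\ge0.4$. Also $\mathbb Eg(R)\le-pN/4$. Thus every stable $x$ lies in $[0,1]^N$ and satisfies
$$x(R)-x(\mathcal N)/2\ge pN/8.\tag{12}$$
For any fixed $x\in[0,1]^N$, Hoeffding's inequality for sampling without replacement bounds the probability of (12) by $e^{-p^2N/16}$.

Consider a reference run in which all queries are answered with $g=m$. Its queries and output are independent of $R$. We can have $g_R(S)\ne m(S)$ only if $\chi_R(S)>pN/4$, which implies (12) for $x=\mathbf 1_S$. With probability at least $0.9$, all $K$ samples equal $g_R$. In that case, the actual run can succeed only if a query or the output of the reference run satisfies (12). Therefore
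$$\tfrac23\le0.1+(q+1)\,e^{-N/(1600K^2)},$$
and the claim follows. ∎

For fixed $\gamma_0\le0.4$, Theorem 2 is thus optimal up to logarithmic factors. Theorem 3 also shows that any oracle algorithm attaining the sample size of Theorem 1 needs $\exp(N/\ln^{O(1)}N)$ queries.

## V. Hard examples

The following bounds hold for all rules, with unlimited computation and full knowledge of the value functions. The first shows that Theorem 1 is optimal up to the factor $\ln^6(2N)$.

**Theorem 4.** Let $N\ge4$ be even and $0<\gamma,\beta\le1/4$. A rule that returns a stable allocation with probability at least $1-\beta$ in every game of cohesion $\gamma$ satisfying Assumptions 1 and 2 needs $K\ge\ln\big(N/(2\beta)\big)/(40\gamma^2)$ samples.

*Proof:* In (11), take $g(S)=\gamma\mu(S)+\frac12\sum_{j\le N/2}\xi_j\big(\mathbf 1_S(2j)-\mathbf 1_S(2j-1)\big)$ with independent signs $\xi_j$. The cohesion is $\gamma$, and every stable $x$ has $|x_{2j-1}-\frac12-\frac14\mathbb E\xi_j|<\gamma/2$.

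Let all signs be fair under $\mathbb P_0$, and let $\mathbb P_j$ change only the mean of $\xi_j$, to $4\gamma$. The corresponding expected cores are pairwise disjoint. Hence, for some $j\ge1$, the output lies in the $j$-th core with probability at most $2\beta/N$ under $\mathbb P_0$ and at least $1-\beta$ under $\mathbb P_j$. Since $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le16\gamma^2$, data processing gives
$$16K\gamma^2\ge(1-\beta)\ln\frac N{2\beta}-\ln2\ge\frac5{12}\ln\frac N{2\beta}.\qquad\blacksquare$$

**Theorem 5.** Let $N$ be even and sufficiently large, and let $1\le K\le N/40$. Neither of the following tasks can be solved from $K$ samples with probability at least $2/3$ on every instance.

1. Given a game with $\gamma\ge0.4$ satisfying Assumptions 1 and 2, estimate every $v_S$ to within $\mu(S)/500$.
2. Given a game satisfying Assumption 1, in which every realization has a non-empty core and some efficient $x$ has $x(S)\ge v_S+\mu(S)/50$ for all $S$, return a stable allocation.

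*Proof:* Let $\mathcal V$ be a maximal family of $N/2$-sets that is closed under complements and has pairwise Hamming distances at least $N/4$. A random $N/2$-set is at distance less than $N/4$ from a given one with probability at most $e^{-N/16}$. Maximality therefore gives $|\mathcal V|\ge e^{N/16}$.

Let $\mathbb P_0$ be uniform on $\xi\in\{0,1\}^{\mathcal V}$. For $R\in\mathcal V$, let $\mathbb P_R$ be $\mathbb P_0$ conditioned on $\xi_R=1$. Let $\mathcal T$ consist of the sets $T$ with $\xi_T=1$ in all $K$ samples. The likelihood ratio of $\mathbb P_R^K$ to $\mathbb P_0^K$ is $2^K\mathbf 1\{R\in\mathcal T\}$.

*Task 1.* In (11), take
$$g_\xi(S)=\frac12\Big[\mu(S)-\frac1N\sum_{T\in\mathcal V}\xi_T\Big(\frac N{10}-|S\triangle T|\Big)_+^2\Big].$$
For $N\ge40$, at most one $T$ contributes on any two-dimensional face of the cube. The mixed second differences of the sum thus have absolute value at most $2$, while those of $\mu$ equal $-2/N$. Hence $g_\xi$ is submodular. Its increments have absolute value at most $0.6$. Wherever the sum is non-zero we have $\mu\ge0.24N$, so $g_\xi\ge\frac{23}{48}\mu$ and $\gamma\ge0.4$.

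The values of $v_R$ under $\mathbb P_R$ and $\mathbb P_0$ differ by $N/800=\mu(R)/200$. A successful estimator would therefore distinguish $\mathbb P_0^K$ from the uniform mixture of the $\mathbb P_R^K$. The likelihood ratio of that mixture is $2^K|\mathcal T|/|\mathcal V|$, whose variance under $\mathbb P_0^K$ is at most $2^K/|\mathcal V|=o(1)$. So no such test exists.

*Task 2.* Draw $\xi\sim\mathbb P_R$ and take
$$g_\xi(S)=\min\Big\{m(S),\ \min_{T:\,\xi_T=1}|S\triangle T|\Big\}.$$
With probability $p=1/(20K)$, replace it by $-\chi_R$. Every realization has a non-empty core, since $g_\xi\ge0$ and $\chi_R$ is additive.

The allocation defined by $x(S)=\frac12\big(|S|+(p+\frac{1-p}{16})\chi_R(S)\big)$ has surplus
$$x(S)-v_S=\tfrac{1-p}2\big[\chi_R(S)/16+\mathbb Eg_\xi(S)\big].$$
If $|S\triangle R|<N/8$, the bracket is at least $3m(S)/64$. Otherwise at most one $T\in\mathcal V$ is at distance less than $N/8$ from $S$, and it is not $R$. Then $\mathbb Eg_\xi(S)\ge m(S)/8$, and the bracket is at least $m(S)/16$ because $|\chi_R|\le m$. In both cases the surplus is at least $\mu(S)/50$.

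Since $v_R>N/4$, a stable $x$ must satisfy $R\in\mathcal V_x:=\{T\in\mathcal V:x(T)>x(T^c)\}$. Each $\mathcal V_x$ has at most $|\mathcal V|/2$ members. By Sauer's lemma for halfspaces, there are at most $2^{N^2}$ such families. Under $\mathbb P_0^K$, the sets belong to $\mathcal T$ independently with probability $2^{-K}$. By Hoeffding's maximal inequality, the success probability averaged over $R$ is at most
$$Kp+\frac{2^K}{|\mathcal V|}\,\mathbb E_0\max_x|\mathcal T\cap\mathcal V_x|\le0.05+\frac12+\frac{2^KN}{\sqrt{|\mathcal V|}}=0.55+o(1).\qquad\blacksquare$$

Both bounds have the right order. Indeed, $u_S$ ranges over an interval of length $m(S)$, so $O(N)$ samples estimate every $v_S$ to within any fixed multiple of $\mu(S)$.

Since $v_S=\min_{x\in\mathcal C_E}x(S)$ in convex games, the first bound also applies to approximating the whole set $\mathcal C_E$ to a small constant $\ell_\infty$ Hausdorff distance. In particular, the convergence of the DR core studied in [1] requires $\Omega(N)$ samples in the worst case.

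## VI. Conclusion

For stochastic convex games with bounded contributions and fixed positive cohesion, an exactly stable allocation can be found and certified from polylogarithmically many samples, long before the game itself can be estimated. In the value-oracle model, polynomial running time raises the worst-case requirement to $\tilde\Theta(\sqrt N)$ samples.

We have not optimized the logarithmic exponents, and the worst-case bounds improve on linear growth only for very large $N$. It remains open whether $O(\ln(N/\beta)/\gamma^2)$ samples suffice, what the best dependence on $\gamma$ is in polynomial time, and whether the trade-off in Theorem 3 is attained between its two ends.
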